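\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{A variational proof of the existence of a mean field equilibrium for a pedestrian tourists' flow model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagagiolo, Faggian, Maggistro and Pesenti model the visitors of a heritage city by a mean field game in which the congestion cost of each branch depends on the total mass of that branch. We give a short proof that this game has an equilibrium, for any integrable inflow and any continuous congestion costs, provided that the masses are allowed to jump. The proof minimizes one continuous function on a compact set, with no fixed point theorem and no approximation. The original statement also asserts that the masses are Lipschitz continuous. We prove this for bounded inflows and nondecreasing Lipschitz costs, and we show by an example that it can fail for a decreasing cost, which the original hypotheses allow.
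\end{abstract}

\section{Introduction}

Tourists who visit a crowded city choose their route and their pace according to the congestion they expect, and their choices in turn produce that congestion. \citet{BFMP}, hereafter BFMP, describe this situation by the following game.

The city is a circle with three marked points: the station $S$ at $\theta_S$, and two attractions $P_1,P_2$ at $\theta_1,\theta_2$. Agents arrive at the station during $[0,T]$ at a given rate $g$, with total mass $K=\int_0^Tg$, and move according to $\theta'=u$. Each carries a label $w=(w_1,w_2)$, initially $(1,1)$, whose component $w_i$ drops to $0$ when $P_i$ is reached. The agents with label $w$ occupy the \emph{branch} $B_w$, and $\rho^w(s)$ is their mass at time $s$. Given $\rho=(\rho^w)_w$, an agent who starts at time $t$ minimizes
\begin{equation}\label{eq:cost}
\int_t^T\Big(\frac{u(s)^2}{2}+\F^{w(s)}\big(\rho^{w(s)}(s)\big)\Big)ds
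+c_1w_1(T)+c_2w_2(T)+c_S\mathbf 1_{\theta(T)\ne\theta_S},
\end{equation}
where $c_1,c_2,c_S>0$. Let $\psi(\rho)$ be the set of masses that result when the agents split among their optimal choices. An equilibrium is a mass that reproduces itself in this way.

The main theorem of BFMP (Theorem 2) states that, if $g$ and the $\F^w$ are Lipschitz, then $\psi$ has a fixed point in the space
\[
X=\{\rho:[0,T]\to[0,K]^4:\ \text{each $\rho^w$ is $\tilde L$-Lipschitz}\},
\]
where $\tilde L$ depends only on the data. Its proof constructs $\varepsilon$-optimal streams and piecewise constant splittings on a time grid, verifies a closed graph property, applies Kakutani's theorem, and lets $\varepsilon\to0$.

The statement contains two assertions, existence and Lipschitz continuity, and we treat them separately. Theorem~\ref{th:exist} gives existence in three short steps, for integrable $g$ and continuous $\F^w$, with masses that may jump. Lipschitz continuity cannot be proved under the original hypotheses alone: Proposition~\ref{pr:ex} gives admissible data, with one decreasing $\F^w$, for which no equilibrium is continuous. Theorem~\ref{th:lip} proves it for bounded $g$ and nondecreasing Lipschitz $\F^w$. Thus we recover the entire statement of BFMP whenever additional crowding never lowers the cost. Their result on the optimal control of the equilibrium follows under the same restriction.

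The method has a long history. \citet{BMW} obtained static traffic equilibria by minimizing a sum of primitives of the congestion costs. The corresponding structure of mean field games was observed by \citet{LL}; see \citet{BCS} for its formulation with measures on paths. The closest argument to ours is that of \citet[Theorem 2.4]{Graber}, who treats games without switching and replaces the paths near a nonoptimal one, as we do in Step 2 of Theorem~\ref{th:exist}. \citet{MPS} obtain equilibria by minimization in abstract games with pairwise interactions. Measures on paths can also be combined with a fixed point theorem \citep{CC,AMMT}, while approximation schemes in the spirit of BFMP are used for related models by \citet{BMP} and \citet{BM}.

The reduction to thirteen choices, the lower bound on travel times and the absence of overtaking all appear in BFMP, and we reprove them. Our contribution is to observe that their game has a potential, defined on measures over a compact finite-dimensional set, and to supply the regularity estimate and the example.

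\section{Preliminary results}

The form of \eqref{eq:cost} already incorporates the structural hypotheses of BFMP: $\F^w$ depends only on $\rho^w$, and not on the position. Throughout the paper we assume:
\begin{itemize}
\item[(A)] $g:[0,T]\to[0,+\infty[$ is integrable, and each $\F^w:[0,K]\to[0,+\infty[$ is continuous.
\end{itemize}

\subsection{Value functions}

Fix a Borel function $\rho:[0,T]\to[0,K]^4$ and put $f^w=\F^w\circ\rho^w$. Decisions are taken at five \emph{significant states}, which form two chains issuing from $x_S=(\theta_S,1,1)$:
\[
x_S\to(\theta_1,0,1)\to(\theta_2,0,0),\qquad
x_S\to(\theta_2,1,0)\to(\theta_1,0,0).
\]
We write $w(x)$ for the label of the state $x$. Inside a branch the congestion cost does not depend on the position. By the Cauchy--Schwarz inequality, covering a distance $d$ in time $r$ has kinetic cost at least $d^2/(2r)$, with equality at constant speed. Hence only thirteen \emph{choices} matter. Four are \emph{switching}: they follow an arrow $x\to y$. Nine are \emph{final}: to stay at $x$ until time $T$ or, if $x\ne x_S$, to walk to the station and arrive at time $T$. As in the formulas of BFMP, an attraction reached at time $T$ counts as visited.

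Let $d_e$ be the distance walked under the choice $e$. It is zero for staying and lies in an interval $[d_{\min},d_{\max}]$ with $d_{\min}>0$ otherwise. Let $p_e$ be the terminal penalty in \eqref{eq:cost} if $e$ is final, and $0$ if $e$ is switching. A \emph{leg} is a triple $(e,t,\tau)$ with $0\le t\le\tau\le T$, where $\tau=T$ if $e$ is final, and $t<\tau$ if the leg is \emph{moving}, that is, if $d_e>0$. For a choice $e$ at $x$, the leg costs
\[
j_e(t,\tau)=\frac{d_e^2}{2(\tau-t)}+p_e+\int_t^\tau f^{w(x)}(s)\,ds,
\]
the first term being $0$ when $d_e=0$.

A \emph{tour} $\gamma$ from $(x,t)$ is a sequence of consecutive legs, necessarily at most three, that begins at $x$ at time $t=t(\gamma)$ and ends with a final choice. Its cost $J_\rho(\gamma)$ is the sum of the costs of its legs. The value function $V(x,t)$ is the infimum of these costs, so that
\begin{equation}\label{eq:V}
V(x,t)=\inf_{e\text{ at }x,\ \tau}\{j_e(t,\tau)+V(y,\tau)\},
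\end{equation}
where $y$ is the state to which $e$ leads and the last term is omitted if $e$ is final. This is the recursion of BFMP, Section 2.1. We denote by $O_e=O_e(\rho)$ the set of pairs $(t,\tau)$ such that $(e,\tau)$ attains the infimum in \eqref{eq:V}. Since costs add up, a tour is optimal exactly when $(t,\tau)\in O_e$ for each of its legs.

Fix $M\ge c_1+c_2+c_S+T\max_w\|\F^w\|_\infty$ and set $h=d_{\min}^2/(4M)$. Let $\Gamma_x$ be the set of tours from $x$, with any starting time, whose moving legs last at least $h$. It does not depend on $\rho$. Parametrized by the times of the legs, it is a finite disjoint union of compact polytopes, on which $J_\rho$ is continuous. We write $\gamma[t']$ for the tour obtained from $\gamma$ by changing only the starting time to $t'$.

\begin{lemma}\label{le:opt}
From every $(x,t)$ there is an optimal tour. The moving legs of any optimal tour $\gamma$ last at least $2h$, so that $\gamma[t']\in\Gamma_x$ for all $t'\in[0,T]$ with $|t'-t|\le h$. Moreover, $V(x,\cdot)$ is continuous and each $O_e$ is compact.
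\end{lemma}

\begin{proof}
Staying costs at most $M$, whereas a moving leg shorter than $2h$ costs more than $M$. We may therefore minimize over the compact set $\Gamma_x$. This gives the first two claims and the lower semicontinuity of $V(x,\cdot)$. Upper semicontinuity follows from $V(x,t')\le J_\rho(\gamma[t'])$. Thus $O_e$ is defined by an equality between continuous functions on a compact set.
\end{proof}

The next lemma is not needed in the proof of Theorem~\ref{th:exist}.

\begin{lemma}\label{le:order}
\emph{(i)} If $(t,\tau),(t',\tau')\in O_e$ and $t<t'$, then $\tau\le\tau'$.

\emph{(ii)} Suppose that $\rho$ is left-continuous with right limits. Let $a$ be a switching choice $x\to y$, let $e$ be a choice at $y$, and put $\Delta_e=f^{w(x)}-f^{w(y)}$. If $(t,\tau)\in O_a$, $(\tau,\sigma)\in O_e$ and $\tau<T$, then
\begin{equation}\label{eq:foc}
\Delta_e(\tau)\le P(t,\tau,\sigma):=\frac{d_a^2}{2(\tau-t)^2}-\frac{d_e^2}{2(\sigma-\tau)^2}\le\Delta_e(\tau+).
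\end{equation}
\end{lemma}

\begin{proof}
(i) Otherwise $e$ is switching and $t<t'<\tau'<\tau$. Exchange the two arrival times. The sum of the congestion and continuation costs is unchanged. The two new durations have the same sum as the old ones and lie strictly between them. By strict convexity of $r\mapsto1/r$ the total cost decreases, which contradicts optimality.

(ii) The time $\tau$ minimizes $r\mapsto j_a(t,r)+j_e(r,\sigma)$ on $]t,\sigma[$. Take the left and right derivatives at $\tau$.
\end{proof}

\subsection{Masses and flows of agents}

We describe the agents who make the choice $e$ by the joint distribution $\pi_e$ of their departure and arrival times. This is a finite nonnegative measure on $\{0\le t\le\tau\le T\}$, concentrated on $\{\tau=T\}$ if $e$ is final. Let $\nu_e$ be its first marginal. The flow entering $x_S$ is $\eta_{x_S}=g\,dt$. The flow $\eta_y$ entering any other state $y$ is the second marginal of $\pi_a$, where $a$ is the only choice leading to $y$. We call $(\pi_e)$ a \emph{flow system} if
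\begin{equation}\label{eq:cons}
\sum_{e\text{ at }x}\nu_e=\eta_x\qquad\text{for every significant state }x.
\end{equation}
Its \emph{mass} on $B_w$ is what has entered the branch minus what has left it:
\begin{equation}\label{eq:mass}
\rho^w(s)=\sum_{x:\,w(x)=w}\eta_x([0,s[)-\sum_{x\to y:\,w(x)=w}\eta_y([0,s[).
\end{equation}
Equivalently, $\rho^w(s)$ is the sum of $\pi_e\{t<s\le\tau\}$ over the choices made in $B_w$. The masses take values in $[0,K]$, are left-continuous and have bounded variation. Left-continuity reflects the convention of BFMP that a label changes immediately after the visit.

\begin{definition}\label{def:eq}
A \emph{mean field equilibrium} is the mass $\rho$ of a flow system in which every $\pi_e$ is concentrated on $O_e(\rho)$.
\end{definition}

\begin{remark}\label{re:split}
This is the notion of BFMP (Definitions 3 and 4) without the regularity requirements. To see this, take Borel densities $\lambda_e=d\nu_e/d\eta_x$ for the choices $e$ at $x$. For $\eta_x$-a.e.\ $t$ they are nonnegative, have sum $1$, and vanish on the choices that are not optimal at $(x,t)$. At the remaining times, give weight $1$ to the first optimal choice in some fixed order; this is a Borel rule because the $O_e$ are compact. Then $\lambda\in L^\infty(0,T)^{13}$ is a \emph{split function} in their sense.

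By Lemma~\ref{le:order}(i), the intervals spanned by the optimal arrival times of a choice $e$ have disjoint interiors for distinct departure times. So the arrival time $\bar\tau_e(t)$ is unique for all but countably many $t$ at which $e$ is optimal. If the flows $\eta_x$ have densities $g_x$ on $[0,T[$, it follows that, for each switching choice $e:x\to y$,
\[
\int_0^sg_y\,dt=\int_{\{\bar\tau_e<s\}}\lambda_e\,g_x\,dt,\qquad s\in[0,T].
\]
This is, in integrated form, the rule by which BFMP propagate the flows in their Appendix A. Together with \eqref{eq:mass} it says that $\rho\in\psi(\rho)$. Conversely, if $\rho\in\psi(\rho)$, the distributions of the departure and arrival times form a flow system as in Definition~\ref{def:eq}.
\end{remark}

\section{Existence of a mean field equilibrium}

\begin{theorem}\label{th:exist}
Under \emph{(A)} there exists a mean field equilibrium in the sense of Definition~\ref{def:eq}.
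\end{theorem}

\begin{proof}
\emph{Step 1: The potential.} Let $\mathcal P$ be the set of nonnegative Borel measures on $\Gamma=\Gamma_{x_S}$ under which the starting time has distribution $g\,dt$. It is convex and weak-star compact. It is nonempty, since all agents may stay at the station. Let $\chi^w_\gamma$ be the indicator function of $]t,\tau]$ if $\gamma$ has a leg $(e,t,\tau)$ in $B_w$, and $0$ otherwise. Then
\[
J_\rho(\gamma)=A(\gamma)+\sum_w\int_0^T\F^w(\rho^w(s))\,\chi^w_\gamma(s)\,ds,
\]
where the continuous function $A$ collects the kinetic and terminal costs. For $\mu\in\mathcal P$ define
\[
\rho^w_\mu(s)=\int_\Gamma\chi^w_\gamma(s)\,d\mu(\gamma),\qquad
\Phi(\mu)=\int_\Gamma A\,d\mu+\sum_w\int_0^T\!\!\int_0^{\rho^w_\mu(s)}\F^w(r)\,dr\,ds.
\]
The tours that enter $B_w$ form an open and closed subset of $\Gamma$, on which the two times of the leg in $B_w$ are continuous functions. The mass $\rho^w_\mu$ is the difference of their distribution functions. Hence $\mu_n\to\mu$ implies $\rho_{\mu_n}(s)\to\rho_\mu(s)$ for all but countably many $s$. By dominated convergence $\Phi$ is continuous, and so it has a minimizer $\mu\in\mathcal P$. Put $\rho=\rho_\mu$.

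\emph{Step 2: Optimality of the tours.} For every $\mu'\in\mathcal P$, differentiation under the integral sign and Fubini's theorem give
\begin{equation}\label{eq:vi}
0\le\frac{d}{d\varepsilon}\Phi\big(\mu+\varepsilon(\mu'-\mu)\big)\Big|_{\varepsilon=0^+}
=\int_\Gamma J_\rho\,d\mu'-\int_\Gamma J_\rho\,d\mu .
\end{equation}
Suppose that a tour $\gamma_0$ in the support of $\mu$ is not optimal for $\rho$, and let $\gamma^*$ be an optimal tour with the same starting time. By Lemma~\ref{le:opt} and continuity, all $\gamma$ in some open neighborhood $U$ of $\gamma_0$ satisfy
\[
\gamma^*[t(\gamma)]\in\Gamma,\qquad J_\rho\big(\gamma^*[t(\gamma)]\big)<J_\rho(\gamma).
\]
Let $\mu'$ be the image of $\mu$ under the map that replaces each $\gamma\in U$ by $\gamma^*[t(\gamma)]$ and fixes the other tours. Starting times are preserved, so $\mu'\in\mathcal P$. Since $\mu(U)>0$, this contradicts \eqref{eq:vi}.

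\emph{Step 3: The flows.} Restrict $\mu$ to the tours that contain a leg $(e,t,\tau)$, and let $\pi_e$ be the distribution of $(t,\tau)$. A tour that reaches $x$ makes exactly one choice there, which gives \eqref{eq:cons}. The mass of this flow system is $\rho$, and by Step 2 each $\pi_e$ is concentrated on $O_e(\rho)$.
\end{proof}

We turn to the condition $\rho\in X$. In BFMP (Remark 2) it is deduced from a bound on the speeds. Such a bound, however, does not prevent agents who left at different times from arriving together. The following example is verified in the Appendix.

\begin{proposition}\label{pr:ex}
There are data with $g$ Lipschitz and all $\F^w$ affine and nonnegative, one of them decreasing, for which no equilibrium is continuous. For these data $\psi$ has no fixed point in $X$, whatever the value of $\tilde L$.
\end{proposition}

With nondecreasing costs this cannot happen. Roughly speaking, agents bunch at a switching point only if the branch they leave is rapidly becoming more expensive relative to the one they enter, and their own passage has the opposite effect.

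\begin{theorem}\label{th:lip}
Assume \emph{(A)}, that $g\le\bar g$ for some $\bar g>0$, and that each $\F^w$ is nondecreasing and $\Lambda$-Lipschitz. There is a constant $L$, depending only on $T,d_{\min},d_{\max},M,\bar g,\Lambda$, such that at every equilibrium all flows $\eta_x$ have densities bounded by $L$ on $[0,T[$. Consequently, with $\tilde L=2L$, there exists $\rho\in X$ such that $\rho\in\psi(\rho)$.
\end{theorem}

We use Lebesgue's differentiation theorem in the following form. Let $m$ be a finite Borel measure on an interval and $\varphi\in L^1(m)$. For $m$-a.e.\ $s$, the $m$-averages of $\varphi$ over closed intervals $I\ni s$ with $m(I)>0$ tend to $\varphi(s)$ as the length $|I|$ tends to $0$. (Composition with the quantile function of $m$ reduces this to the case of Lebesgue measure.)

\begin{proof}
Suppose that $\eta_x\le L\,ds$ on $[0,b[$ for all $x$, with $L\ge\bar g$. This is trivially true for $b=0$ and $L=\bar g$. We extend the bound, with a new constant, up to $b'=\min\{b+h,T\}$. After $\lceil T/h\rceil$ repetitions the first claim follows. The second then follows from \eqref{eq:mass}, Theorem~\ref{th:exist} and Remark~\ref{re:split}.

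For a left-continuous function $\phi$ of bounded variation, $D\phi$ denotes the measure given by $D\phi([r,r'])=\phi(r'+)-\phi(r)$.

\emph{Step 1: A single choice.} Let $E$ be the set of the ten choices at states other than $x_S$. Fix $e\in E$, made at $y$, and let $a:x\to y$ be the preceding choice. On $[0,b'[$ the measure $\nu_e$ is concentrated on
\[
Z_e=\{\tau\in\,]0,b'[\;:\ (t,\tau)\in O_a\text{ and }(\tau,\sigma)\in O_e\text{ for some }t,\sigma\}.
\]
Let $I=[\tau_1,\tau_2]$ with $\tau_1\le\tau_2$ in $Z_e$. Take the least $t_1$ with $(t_1,\tau_1)\in O_a$ and the greatest $t_2$ with $(t_2,\tau_2)\in O_a$. Take also $(\tau_i,\sigma_i)\in O_e$, with $\sigma_1=\sigma_2$ if $\tau_1=\tau_2$. By Lemma~\ref{le:order}(i) we have $\sigma_1\le\sigma_2$, and every $(t,\tau)\in O_a$ with $\tau\in I$ has $t\in[t_1,t_2]$. Since $t_2\le\tau_2-h<b$,
\[
\nu_e(I)\le\eta_y(I)\le\eta_x([t_1,t_2])\le L(t_2-t_1).
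\]
On the segment joining the two triples $(t_i,\tau_i,\sigma_i)$, the function $P$ of \eqref{eq:foc} satisfies
\[
P_t\ge k_1:=d_{\min}^2/T^3,\qquad P_\sigma\ge0,\qquad |P_\tau|\le k_2:=2d_{\max}^2/h^3 .
\]
Thus \eqref{eq:foc} gives $D\Delta_e(I)\ge k_1(t_2-t_1)-k_2|I|$, and therefore
\begin{equation}\label{eq:one}
\frac{k_1}{L}\,\nu_e(I)\le D\Delta_e(I)+k_2|I|.
\end{equation}

\emph{Step 2: Summation over the choices.} On $]0,b'[$ let $m=ds+\sum_{e\in E}\nu_e$. Denote by $\ell$, $n_e$, $\dot\rho^w$, $\dot f^w$, $\dot\Delta_e$ the densities with respect to $m$ of $ds$, $\nu_e$, $D\rho^w$, $Df^w$, $D\Delta_e$. They exist by \eqref{eq:cons}, \eqref{eq:mass} and $|Df^w|\le\Lambda|D\rho^w|$. On each interval, $Df^w(I)$ equals $D\rho^w(I)$ times a number in $[0,\Lambda]$. Hence, $m$-a.e.,
\[
\dot f^w=q^w\dot\rho^w\qquad\text{with }0\le q^w\le\Lambda .
\]
Almost every point where $n_e>0$ belongs to $Z_e$, and is either an atom of $m$ or an accumulation point of $Z_e$. At such a point we may divide \eqref{eq:one} by $m(I)$ and shrink $I$ to the point, obtaining
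\begin{equation}\label{eq:point}
\frac{k_1}{L}\,n_e\le\dot\Delta_e+k_2\ell\qquad m\text{-a.e. on }\{n_e>0\}.
\end{equation}
In the notation of Step 1, the term $n_e$ appears with a minus sign in $\dot\rho^{w(x)}$ and with a plus sign in $\dot\rho^{w(y)}$. The only other term in the mass balance is the inflow $g\ell$ in $\dot\rho^{1,1}$. In particular $\dot\rho^{1,1}\le g\ell$, and
\begin{equation}\label{eq:sum}
\sum_{e\in E}n_e\dot\Delta_e=g\ell\,\dot f^{1,1}-\sum_wq^w(\dot\rho^w)^2\le\Lambda\bar g^2\ell^2 .
\end{equation}
Multiply \eqref{eq:point} by $n_e$ and sum. With $N=\sum_{e\in E}n_e$, the Cauchy--Schwarz inequality yields
\[
\frac{k_1}{10L}N^2\le\Lambda\bar g^2\ell^2+k_2\ell N .
\]
Hence $N\le L'\ell$, where $L'$ is the positive root of $k_1z^2/(10L)=\Lambda\bar g^2+k_2z$. By \eqref{eq:cons}, $\eta_x\le\max\{L,L'\}\,ds$ on $[0,b'[$ for every $x$.
\end{proof}

\begin{remark}
Sufficiently small negative slopes are also admissible. If the difference quotients of the $\F^w$ lie in $[-\kappa,\Lambda]$, with $0\le\kappa\le\Lambda$, the bound in \eqref{eq:sum} becomes
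\[
\Lambda\bar g\ell(\bar g\ell+N)+\kappa(\bar g\ell+2N)^2\le2\Lambda\bar g^2\ell^2+5\Lambda\bar g\ell N+4\kappa N^2 .
\]
If $\kappa\le k_1/(80L)$, the last term is absorbed on the left, and we get a constant $L'$ independent of $\kappa$. There are finitely many repetitions, so Theorem~\ref{th:lip} holds for all $\kappa$ below a positive threshold depending on the same data.
\end{remark}

\section{The optimization problem}

BFMP also consider a controller who selects affine costs $\F^w(r)=\alpha_wr+\beta_w$ so as to bring the equilibrium close to a continuous target $\bar\rho$. The pair $(\alpha,\beta)$ ranges over a nonempty compact set $\mathcal K$.

\begin{theorem}
Assume that \emph{(A)} holds for every $(\alpha,\beta)\in\mathcal K$. Then $\|\rho-\bar\rho\|_\infty$ attains its minimum over all $(\alpha,\beta)\in\mathcal K$ and all corresponding equilibria $\rho$ in the sense of Definition~\ref{def:eq}. If $g$ is bounded and all $\alpha_w\ge0$ on $\mathcal K$, these equilibria are exactly the fixed points of $\psi$ in $X$, for a common constant $\tilde L$.
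\end{theorem}

\begin{proof}
Choose $M$ and $\Lambda$ uniformly on $\mathcal K$. The last claim then follows from Theorem~\ref{th:lip} and Remark~\ref{re:split}.

Take a minimizing sequence $(\alpha^n,\beta^n,\rho^n)$, with flow systems $(\pi^n_e)$. Along a subsequence the coefficients converge and $\pi^n_e\to\pi_e$ weak-star. The limit is a flow system, and by \eqref{eq:mass} its mass $\rho$ is the limit of $\rho^n$ outside a countable set. So the congestion costs converge in $L^1(0,T)$, and the costs of legs and the value functions converge uniformly. Every point of the support of $\pi_e$ is a limit of optimal pairs of the $n$-th problems, and hence belongs to $O_e(\rho)$ by Lemma~\ref{le:opt}. Thus $\rho$ is an equilibrium for the limit coefficients. Finally $\|\rho-\bar\rho\|_\infty\le\lim_n\|\rho^n-\bar\rho\|_\infty$, because $\rho$ is left-continuous and $\rho(0)=\rho^n(0)=0$.
\end{proof}

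\section{Conclusions}

Since the cost of each branch depends only on its own mass, the tourists' game has a potential, and every minimizer gives an equilibrium. Lipschitz continuity of the masses is a separate matter: it holds for bounded inflows and nondecreasing Lipschitz costs, and may fail when a cost decreases. Costs that depend on the whole vector $\rho$, which BFMP mention in a remark but exclude from the hypotheses of their theorem, need not have a potential and are not covered here.

\appendix

\section{Appendix: on discontinuous masses}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
Take $T=3$, $(\theta_1,\theta_S,\theta_2)=(1,2,4)$, $c_1=c_S=6$ and $c_2=1$. Let $g\ge0$ be Lipschitz and supported in $[0,1/2]$, with integral $K=1$. Let $\F^{0,1}(r)=1-r$, and let the other three costs be identically $1$.

For $t\le1/2$, the tour $S\to P_1\to S$ at uniform speed costs at most $2/(3-t)+3+1<6$. Any other route misses $P_1$, or does not end at $S$, or has length $6$ and therefore kinetic cost at least $6^2/(2\cdot3)=6$. So at an equilibrium all agents follow $S\to P_1\to S$. Consequently $\rho^{0,1}(s)=\eta([0,s[)$, where the probability measure $\eta$ is the distribution of the arrival times at $P_1$.

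Suppose that $\rho$ is continuous. By the compactness in Lemma~\ref{le:opt}, each $\tau$ in the support of $\eta$ is an optimal arrival time for some $t\in[0,1/2]$. It is followed by the walk back to the station, so $\tau<3$, and \eqref{eq:foc} reads
\[
\frac{1}{2(\tau-t)^2}-\frac{1}{2(3-\tau)^2}=\rho^{0,1}(\tau).
\]
At the least point of the support the right-hand side is $0$, whence $\tau=(3+t)/2\ge3/2$. At the greatest point we then have $\tau-t\ge1$, so the left-hand side is less than $1/2$. By continuity, however, the right-hand side there equals $1$, a contradiction.

Finally, a fixed point of $\psi$ in $X$ would be a continuous equilibrium by Remark~\ref{re:split}, so there is none.
\end{proof}

\end{document}
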